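# The Exact Minimax Error of Block Coordinate Plug-and-Play Methods for Blind Inverse Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Plug-and-play (PnP) methods for blind inverse problems use one denoiser as a prior on the image and another as a prior on the measurement operator. Existing theory shows that they approach stationary points. It does not say how accurate the estimates are, or whether the denoisers could be used better. We answer both questions in the high-dimensional limit, for priors in generic orientation and a general nonlinear forward model. The answer is a recursion with one number per block, built from the error curves of the minimum mean-squared error (MMSE) denoisers and of the forward model. A reflected block coordinate method attains the error given by this recursion after every update, with one denoiser call per update and no Lipschitz assumption on the denoisers. In the worst case over priors with exactly the same curves, no algorithm visiting the blocks in the same order does better, even with unlimited computation and $e^{o(n)}$ parallel calls per update. A stable limit of the recursion cannot be beaten with $e^{o(n)}$ fully adaptive calls. For blind deconvolution, we determine what an operator denoiser is worth and show that initial calibration can be indispensable.

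## 1 Introduction

In a *blind inverse problem*, an image $v$ must be recovered from $y=A(\theta)v+e$ when the parameters $\theta$ of the operator are also unknown. Examples include blind deblurring and parallel magnetic resonance imaging (MRI) with unknown coil sensitivities.

*Plug-and-play (PnP)* methods [1] represent a prior by a denoiser. Gan et al. [2] extended this idea to blind problems with *block coordinate PnP (BC-PnP)*, which alternates between an image denoiser and an operator denoiser. They proved convergence to stationarity for an implicit objective under sequential and random block selection. Their experiments suggest much more. Started from a rough calibration, BC-PnP improves on methods with no operator prior and comes close to an oracle that knows $\theta$.

Stationarity cannot explain these observations, because the objective is nonconvex. This paper asks the underlying question: given a denoiser of known quality for each block, what is the smallest error that can be guaranteed after $k$ block updates? We determine this error for every $k$ and every order of the blocks, and give a method that attains it. The lower bound needs no complexity conjecture. It applies to any subexponential solver that accesses the priors through their denoisers, including BC-PnP and diffusion-based solvers.

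The proofs are in the supplementary material.

## 2 Background

**Blind inverse problems.** Recovery guarantees are known for explicit models in generic position, such as random subspaces [3] and random generative networks [4]. Denoiser and diffusion priors on the operator are used in [2, 5, 6]. Recent recovery analyses for such priors concern known linear operators [7–9].

**Message passing.** Our iteration is a block form of expectation propagation [10] and vector approximate message passing (VAMP) [11]. We do not claim its form as new. State evolution is known for nonseparable denoisers under uniform Lipschitz conditions [12, 13], and discontinuous denoisers are studied in [14]. Bilinear variants appear in [15–17]. Reeves [18] proposed describing models joined by random rotations through their MMSE curves, and our recursion follows that viewpoint.

**Optimality.** Metzler et al. [19] raised the question of optimality for denoiser-based compressed sensing. For separable priors, message passing is optimal among first-order methods [20], and in the spiked Wigner model, under a stability condition, among polynomials of degree $o(n)$ [21]. These results restrict the computation that an algorithm may perform. Gupta et al. [22] show under a cryptographic assumption that posterior sampling with a diffusion prior can be intractable, but do not determine the achievable error.

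**Our contributions.** ***(1)*** We prove state evolution for a block coordinate method with general forward models and MMSE denoisers that need not be uniformly Lipschitz. The main tool is a lemma showing that a small random dither makes posterior means stable. ***(2)*** We prove a matching lower bound at every iteration and for every admissible set of denoising curves. The hard priors are random tree codes, whose staircase MMSE curves are known from superposition coding [23, 24]. What we add is that their denoisers can be simulated without the part of the tree that contains the signal. ***(3)*** We apply the theory to blind deconvolution and parallel MRI. To our knowledge, this is the first exact characterization of the error achievable with denoisers in a blind inverse problem.

## 3 Reflected Block Coordinate Plug-and-Play Method

There are $b\ge1$ blocks of dimensions $n_i$, and each $n_i/n$ has a positive finite limit as $n\to\infty$. In $\mathbb R^d$ we write $\|\cdot\|$ for the Euclidean norm and use the normalized quantities
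$$\langle a,a'\rangle=a^{\mathsf T}a'/d,\qquad |a|^2=\langle a,a\rangle,\qquad \mathrm{mmse}(x\mid W)=\mathbb E\,|x-\mathbb E[x\mid W]|^2 .$$

The blocks $x_i\sim\mu_i$ are independent and satisfy $|x_i|=1$, which removes the scale ambiguity of blind problems. The unknowns are $u_i=U_ix_i$, where the $U_i$ are independent Haar orthogonal matrices. This is our meaning of *generic orientation*. The data $y$ are drawn from a known Markov kernel given $u=(u_1,\dots,u_b)$. For a blind problem, $u=(v,\theta)$, and $y$ includes any calibration data.

A *field of strength* $s\ge0$ for $x$ is $h=sx+\sqrt s\,g$, with $g$ an independent standard Gaussian vector. Since $\mu_i$ lives on a sphere, one map gives the posterior mean at every strength:
$$\mathsf D_i(h)=\frac{\int x\,e^{h^{\mathsf T}x}\mu_i(dx)}{\int e^{h^{\mathsf T}x}\mu_i(dx)} .\tag{1}$$
Thus $z\mapsto\mathsf D_i(z/\sigma^2)$ is the MMSE denoiser at noise level $\sigma$. The denoiser available for $u_i$ is $\mathsf D_i^U(h)=U_i\mathsf D_i(U_i^{\mathsf T}h)$.

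The data step ignores the priors. In the *reference problem*, the $u_j$ are independent and uniform on their spheres, and $q_j$ is a field of strength $t_j$ for $u_j$. Set
$$\mathsf G_i(y,q)=\mathbb E[u_i\mid y,q_1,\dots,q_b].\tag{2}$$
As in (1), this is an exponential tilt whose formula does not depend on the strengths.

Let $M_i(s)$ and $N_i(t)$ be the limiting squared errors of $\mathsf D_i$ and $\mathsf G_i$. A uniform vector seen only through a field of strength $s$ has error $1/(1+s)$. We therefore measure the contributions of the prior and of the data by
$$\alpha_i(s)=\frac1{M_i(s)}-1-s,\qquad \beta_i(t)=\frac1{N_i(t)}-1-t_i,\tag{3}$$
and put $T_i=\alpha_i\circ\beta_i$. A *schedule* $i_1,i_2,\dots$ of blocks defines the recursion
$$t^0=0,\qquad t^k_{i_k}=T_{i_k}(t^{k-1}),\qquad t^k_j=t^{k-1}_j\quad(j\ne i_k).\tag{4}$$

> **Algorithm 1: Reflected BC-PnP**
>
> Start with $p_i=q_i=0$ and $s_i=t_i=0$ for all $i$. For $i=i_1,\dots,i_k$:
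>
> 1. Let $s'=\beta_i(t)$. If $s'>s_i$, set $p_i\leftarrow(1+s'+t_i)\,\widehat{\mathsf G}_i(y,q)-q_i$ and $s_i\leftarrow s'$.
> 2. Let $t'=\alpha_i(s_i)$. If $t'>t_i$, set $q_i\leftarrow(1+s_i+t')\,\widehat{\mathsf D}_i(p_i)-p_i$ and $t_i\leftarrow t'$.
>
> Return $\hat u_i=\widehat{\mathsf G}_i(y,q)$ for all $i$.

Here $\widehat{\mathsf D}_i$ is $\mathsf D_i^U$ evaluated at a *dithered* input. An input $h$ of nominal strength $s$ is replaced by
$$\frac{h+\sqrt{\nu s}\,g}{1+\nu},\qquad \nu\sim\mathrm{Unif}[\zeta,2\zeta],\tag{5}$$
where $g$ is fresh Gaussian noise and the small parameter $\zeta>0$ may vary between steps. The map $\widehat{\mathsf G}_i$ is the stable version of $\mathsf G_i$ specified in Assumption 3. Both outputs are projected onto the ball $|\cdot|\le1$.

## 4 Optimality Analysis of Reflected BC-PnP

We first state the assumptions, then the guarantee for Algorithm 1, and then the lower bound.

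**Assumption 1.** There are continuous $M_i:[0,\infty)\to(0,1]$ such that, for every $s$ and a field $h$ of strength $s$ for $x_i$, we have $|x_i-\mathsf D_i(h)|^2\to M_i(s)$ in probability.

This says that the denoising error concentrates. The priors may be multimodal or discrete, with arbitrary dependence among their coordinates.

**Assumption 2.** There are continuous $N_i:[0,\infty)^b\to(0,1]$ such that, for every $t$, we have $|u_i-\mathsf G_i(y,q)|^2\to N_i(t)$ in probability in the reference problem.

No data-fidelity term needs a globally Lipschitz gradient. That condition fails for bilinear least squares, which is quartic.

**Assumption 3.** One of the following holds.

- (a) For each $t$ and $\varepsilon>0$ there are maps $\widehat{\mathsf G}_i$, Lipschitz in $q$ uniformly in $n$ and $y$, with $\limsup_n\mathbb E|\widehat{\mathsf G}_i-\mathsf G_i|^2\le\varepsilon$ in the reference problem.
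- (b) The data consist of $y'$, which satisfies Assumption 2, and a field of some strength $c_j>0$ for each block. In this case $\widehat{\mathsf G}_i$ adds these fields to $q$, dithers the sums with a common $\nu$, and applies the data step of $y'$.

Section 5 verifies (a) for two blind problems. Option (b) covers every model satisfying Assumption 2, once arbitrarily weak side information is added. The lower bound uses neither option.

**Theorem 1.** *Suppose Assumptions 1–3 hold. For every schedule, $k$ and $\varepsilon>0$, the parameters of Algorithm 1 can be chosen so that*
$$\limsup_{n\to\infty}\ \mathbb E\,\Big|\,|\hat u_i-u_i|^2-N_i(t^k)\Big|\le\varepsilon,\qquad i=1,\dots,b .$$
*The parameters depend on the priors only through $M_1,\dots,M_b$. The result still holds if $\mathsf D_i$ is replaced by a possibly randomized $\widetilde{\mathsf D}_i$, independent of the rotations, with $\sup_h\mathbb E|\widetilde{\mathsf D}_i(h)-\mathsf D_i(h)|^2\to0$.*

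For the converse, fix any $\Lambda=\Lambda_n\ge n$ with $\log\Lambda=o(n)$. A *subexponential algorithm* receives $y$, knows the forward model and the curves, and has unlimited computation and randomness. It makes at most $\Lambda$ queries $(i,h)$ with $\|h\|\le\Lambda$. Each is answered by $\mathsf D_i^U(h)+g/\Lambda$, where fresh standard Gaussian noise $g$ models finite precision.

The algorithm *follows the schedule* $i_1,\dots,i_k$ if its queries come in $k$ rounds, with round $a$ a batch of parallel queries to block $i_a$. Algorithm 1 does so with at most one query per round.

Call continuous curves $M_i:[0,\infty)\to(0,1]$ *admissible* if each $\alpha_i$ is nondecreasing. By Lemma 1, all curves arising in Assumption 1 are admissible, and $T$ is monotone. Hence, if $T$ has a fixed point, every schedule that visits each block infinitely often gives $t^k\uparrow t^*$, the least fixed point. Sequential and random selection therefore have the same limit. We call $t^*$ *stable* if there are points $\bar t$ arbitrarily close to it with $T(\bar t)<\bar t$ in every coordinate.

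**Theorem 2.** *Suppose Assumption 2 holds and $M_1,\dots,M_b$ are admissible.*

*(i) For every subexponential algorithm that follows $i_1,\dots,i_k$, there are priors satisfying Assumption 1 with exactly these curves for which*
$$|\hat u_i-u_i|^2\ge N_i(t^k)-o_P(1),\qquad i=1,\dots,b .$$

*(ii) If $t^*$ is stable, the same holds for every subexponential algorithm, however adaptive, with $N_i(t^*)$ in place of $N_i(t^k)$.*

*Both statements also hold without rotations, that is, with $U_i=I$.*

Together, under Assumptions 2 and 3, the theorems give
$$\boxed{\ \inf_{\substack{\text{subexponential algorithms}\\ \text{following } i_1,\dots,i_k}}\ \ \sup_{\substack{\text{priors with}\\ \text{curves } M_1,\dots,M_b}}\ \limsup_{n\to\infty}\ \mathbb E|\hat u_i-u_i|^2=N_i(t^k).\ }$$
Without the restriction to a schedule, the value is $N_i(t^*)$ whenever $t^*$ is stable. Stability is generic in the following sense. Add a field of strength $\eta$ for every block to the data. On any open interval of $\eta$ where $t^*$ exists, it is stable for all but countably many $\eta$ (Section E).

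## 5 Application to Blind Inverse Problems

Call a model *local* if, after a fixed orthogonal transform of each block and of the data,
$$y_k=\Phi(u_{[k]})+\sigma e_k,\qquad k=1,\dots,n.$$
Here $\sigma>0$, the $e_k$ are independent standard Gaussians, $\Phi$ is a fixed polynomial map, and the groups $u_{[k]}\in\mathbb R^{d_1}\times\dots\times\mathbb R^{d_b}$ partition the coordinates.

**Proposition 1.** *A local model satisfies Assumptions 2 and 3(a). Its curve $N_i(t)$ is the MMSE of block $i$ in a single group with standard Gaussian input and fields of strengths $t$. Each $\beta_i$ is bounded, so $t^*$ exists.*

The data step then applies one fixed function to each group. Below we identify $z\in\mathbb C$ with $\sqrt2(\Re z,\Im z)$. Calibration is a field of strength $c\ge0$ for $\theta$, which amounts to an extra linear output of $\Phi$.

### 5.1 Parallel MRI

With equispaced undersampling by a factor $R$, an inverse Fourier transform turns the data of coil $\ell$ into noisy sums $R^{-1/2}\sum_{r=1}^R\theta_{\ell,r}v_r$ over disjoint groups of aliased pixels. The model is local, so Theorems 1 and 2 apply. Its minimax error is computed from integrals whose dimension depends only on $R$ and the number of coils.

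### 5.2 Blind Deconvolution

Let $y=n^{-1/2}\,\theta\circledast v+\sigma e$ with circular convolution on $\mathbb C^n$. This model is local in the Fourier domain. With independent standard complex Gaussians $V,\Theta,Z_0,Z_1,Z_2$,
$$N_1(t)=\mathrm{mmse}\big(V\ \big|\ \Theta V+\sigma Z_0,\ \sqrt{t_1}\,V+Z_1,\ \sqrt{c+t_2}\,\Theta+Z_2\big),\tag{6}$$
and $N_2$ is the MMSE of $\Theta$ from the same observations. When $\theta$ is known, the data curve is
$$N^{\rm or}_{\sigma^2}(t)=\mathbb E\,(1+t+|\Theta|^2/\sigma^2)^{-1}.$$
Let $O(\sigma^2)$ be the limiting error of the one-block recursion with this curve and $\alpha_1$.

**Corollary 1.**

*(a) The limiting image error $N_1(t^*)$ equals the limiting error with no operator prior ($\alpha_2\equiv0$) and calibration strength $c+t_2^*$.*

*(b) If $c+t_2^*>0$, then*
$$O(\sigma^2)\le N_1(t^*)\le O\Big(\sigma^2+\frac{1+\sigma^2}{c+t_2^*}\Big).$$

*(c) Let $0<2r<1/N^{\rm or}_{\sigma^2}(0)-1$. Suppose $\alpha_1,\alpha_2$ vanish on $[0,r]$ and are at least $\Gamma$ on $[2r,\infty)$. There is $c_0=c_0(r,\sigma)>0$ such that, for $c<c_0$, the minimax error over all subexponential algorithms is $N_i(0)$. This is the error with no denoiser calls, and it equals $1$ at $c=0$. For $c\ge2r$ and large $\Gamma$, two calls give minimax error at most $1/(1+\Gamma)$ in both blocks.*

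By (a), the operator denoiser is worth exactly $t_2^*$ additional units of calibration. By (b), blindness costs only a small relative increase in noise variance once $c+t_2^*\gg1+\sigma^{-2}$. Part (c) shows that excellent denoisers can be useless without an initial estimate of the operator, such as those used in [2].

## 6 Conclusion

For priors in generic orientation, the error that can be guaranteed with block denoisers is determined by their error curves and those of the forward model. One denoiser call per block update attains it at every iteration, and subexponentially many calls do not improve it.

## Limitations

The results are asymptotic, require blocks of comparable dimension, and give no rate in $n$. Theorem 1 uses generic orientation and does not cover priors aligned with the forward model, such as short blur kernels in the pixel basis. It concerns Algorithm 1 and not the gradient iteration of [2]. It also requires uniformly accurate denoisers, which a small training loss does not imply. Theorem 2 is a worst-case statement, so a particular prior may admit a better algorithm. Outside local models, the data step may be expensive.

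---

# Supplementary Material

Sections A and B prove the theorems from the lemmas in Section C. Section D states the standard facts used. Section E proves the remaining claims. Limits of random scalars are in probability.

## A Proof of Theorem 1

By Lemma 1 and induction, $s'\ge s_i$ and $t'\ge t_i$ at every step, so the variable $t$ follows (4). Call each executed assignment of $p_i$ or $q_i$ a *move*. A move raises $\lambda=s_i+t_i$ to $\lambda'=\lambda+\Delta$ with $\Delta>0$. It adds to $p_i+q_i$ the increment
$$d=(1+\lambda')\hat w-(p_i+q_i),\tag{7}$$
where $\hat w$ is the output of the data step or the denoiser. By (3), the exact version of that step, applied to true fields, has limiting error $1/(1+\lambda')$.

**Step 1: two ideal runs.** Take $x_i\sim\mu_i$, uniform $u_i$, and standard Brownian motions $B_i,B_i'$, all independent. Draw $y$ given $u$.

- In the *measurement run*, $p_i$ is updated with the exact $\mathsf G_i$, and each update of $q_i$ is replaced by $q_i=t_iu_i+B_i(t_i)$.
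- In the *prior run*, $q_i$ is updated with the exact $\mathsf D_i$, and each update of $p_i$ is replaced by $p_i=s_ix_i+B_i'(s_i)$.

Fix a block and drop its index. Write its successive increments in the two runs as
$$\bar d_a=\Delta_au+\sqrt{\Delta_a}\,e_a,\qquad \bar d'_a=\Delta_ax+\sqrt{\Delta_a}\,e'_a .$$
We claim that $u,e_1,e_2,\dots$ are asymptotically orthonormal, and likewise $x,e_1',e_2',\dots$. We argue by induction for the measurement run. The other case is identical.

If move $a$ updates $q$, then $e_a$ is a fresh standard Gaussian vector and the claim is immediate. Otherwise, put $\xi=\sum_{c<a}\sqrt{\Delta_c}\,e_c$, so that $|\xi|^2\to\lambda$. Equation (7) becomes
$$\sqrt{\Delta_a}\,e_a=(1+\lambda')(\hat w-u)+u-\xi .\tag{8}$$
The current fields are sufficient for their past. Hence $\hat w$ is the conditional mean of $u$ given a $\sigma$-field that contains all earlier increments. Lemma 2 gives $\langle\hat w-u,u\rangle\to-1/(1+\lambda')$ and $\langle\hat w-u,\bar d_c\rangle\to0$ for $c<a$. It follows that
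$$\langle\hat w-u,\sqrt{\Delta_c}\,e_c\rangle\to\Delta_c/(1+\lambda').$$
By (8), $e_a$ is asymptotically orthogonal to $u$ and to every earlier $e_c$. Solving (8) for $(1+\lambda')(\hat w-u)$ and taking norms gives $1+\lambda'=\Delta_a|e_a|^2+1+\lambda+o_P(1)$. Thus $|e_a|\to1$.

**Step 2: coupling with the actual run.** In the actual model, $x$ and $u$ are independent, $u$ is uniform, and $U$ is Haar subject to $Ux=u$. The dither is isotropic, so the denoising move can be carried out on $U^{\mathsf T}p$ and $U^{\mathsf T}q$. The run then uses $U$ only to transfer each new increment from one frame to the other.

Reveal $U$ as these transfers occur. Let $\mathcal V$ be the span of $u$ and the earlier actual increments, and let $\mathcal V'=U^{\mathsf T}\mathcal V$. By (D4), the image of a new increment $d_a$ of $p$ can be generated as
$$U^{\mathsf T}d_a=U^{\mathsf T}\Pi_{\mathcal V}d_a+|\Pi_{\mathcal V}^\perp d_a|\,\frac{\Pi^\perp_{\mathcal V'}g}{|\Pi^\perp_{\mathcal V'}g|},\tag{9}$$
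where $g$ is any standard Gaussian vector independent of the past. We take $g=e_a'$, the normalized new increment of $B'$. Increments of $q$ are transferred in the same way, using $B$. This places the actual run and both ideal runs on one probability space.

**Step 3: the runs stay close.** We prove the following by induction over the moves of all blocks. For every $\varepsilon>0$, the parameters can be chosen so that each actual increment so far, in both frames, is within $\varepsilon$ of its ideal counterpart in limiting mean square.

Consider a new data move. By Assumption 3(a), or by Lemma 4 under 3(b), there are a choice of $\widehat{\mathsf G}$ and a tolerance $\delta>0$ such that inputs within $\delta$ of the ideal fields give an output as close as desired to the ideal one. The induction hypothesis lets us choose all earlier parameters to meet this tolerance, and any smaller one. By (7), $d_a$ is then as close as desired to $\Delta_au+\sqrt{\Delta_a}\,e_a$.

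The space $\mathcal V$ has a basis close to $u,e_1,\dots,e_{a-1}$. By Step 1, $\Pi_{\mathcal V}d_a$ is close to $\Delta_au$, and $|\Pi^\perp_{\mathcal V}d_a|$ is close to $\sqrt{\Delta_a}$. Since $\dim\mathcal V'$ is bounded, the last fraction in (9) differs from $e_a'$ by $o_P(1)$. Hence $U^{\mathsf T}d_a$ is close in probability to $\Delta_ax+\sqrt{\Delta_a}\,e_a'=\bar d_a'$. Closeness in mean square follows, because actual increments are bounded and ideal ones have bounded fourth moments.

A denoising move is symmetric and uses Lemma 4 when $s_i>0$. When $s_i=0$, its input is exactly zero. A vanishing denoiser error changes none of these estimates.

This completes the induction. One more application of the stability of $\widehat{\mathsf G}_i$ shows that $\hat u_i$ is close to the ideal output, whose error tends to $N_i(t^k)$. All tolerances depended on the priors only through their curves. ∎

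## B Proof of Theorem 2

**Step 1: tree priors.** Fix an integer $Q$ and a block, of dimension $d$, whose index we drop. Put
$$K=Q^2+1,\qquad r_l=\frac{l-1}{Q}\ \ (1\le l\le K),\qquad \tau_l=\alpha(r_l)+\frac l{Q^3}\ \ (1\le l<K),\qquad\tau_0=0 .$$
The $\tau_l$ increase strictly, and $0<\tau_l-\alpha(r_l)\le1/Q$ for $l\ge1$. Let $\gamma_l=1/(1+\tau_l)$ for $l<K$, and $\gamma_K=0$. For uniform $u$ and an independent Brownian motion $B$, define
$$X_l=\gamma_l\big(\tau_lu+B(\tau_l)\big)\quad(l<K),\qquad X_K=u .$$
This is a Markov chain with rotation-equivariant transitions, and $\langle X_l,X_m\rangle\to1-\gamma_{\min(l,m)}$. Set
$$C_l(s)=\frac12\log\frac{1+s\gamma_{l-1}}{1+s\gamma_l},\qquad L_l=\big\lceil e^{dC_l(r_l)}\big\rceil .$$
Each $C_l$ is strictly increasing, and $L_1=1$.

Grow a tree from a root labelled $0$. Each node at depth $l-1$ has $L_l$ children, whose labels are drawn independently from the transition kernel. The prior is uniform on the leaf labels. Different blocks have independent trees.

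The law of a tree is rotation invariant, so we may take $U_i=I$ while averaging over trees. By symmetry we may take the signal to be the leftmost leaf. Its ancestral path is then the chain $(X_l)$.

For $j<K$, the *pruned tree* $\mathcal T^j$ is obtained by deleting the subtree rooted at the signal's ancestor of depth $j+1$. We keep the path $X_1,\dots,X_j$ marked. For $j\ge1$, let $\mathsf D^j$ be the denoiser (1) of the remaining leaves.

For $\mathbf j=(j_1,\dots,j_b)$, let $\tau_{\mathbf j}$ be the vector of corresponding strengths. Let $\mathcal F_{\mathbf j}$ be generated by $y$, the pruned trees $\mathcal T_i^{j_i}$, the algorithm's coins, and the oracle noise. A pruned tree depends on the signal only through $X_{j_i}$. Hence $\mathbb E[u_i\mid\mathcal F_{\mathbf j}]$ is the reference posterior mean at strengths $\tau_{\mathbf j}$.

**Step 2: simulation for part (i).** Let $\mathbf j^0=0$. In round $a$, with $i=i_a$, set
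$$j^a_i=\max\{l:\ r_l\le\beta_i(\tau_{\mathbf j^{a-1}})\},$$
and leave the other indices unchanged. By monotonicity the indices never decrease. By continuity and induction, $\tau_{\mathbf j^a}\to t^a$ as $Q\to\infty$. In particular, all indices stay below $K$ for large $Q$.

Consider the simulated run in which round $a$ is answered with $\mathsf D_i^{j_i^a}$. Its queries in round $a$ are $\mathcal F_{\mathbf j^{a-1}}$-measurable, and its output is $\mathcal F_{\mathbf j^k}$-measurable. By Lemma 6, with probability tending to one, the true and pruned denoisers differ by at most $e^{-\kappa_0n}$ at all its queries, for some $\kappa_0>0$.

Condition on the trees, the signal, $y$ and the coins, and couple the real and simulated answers one at a time. When the means differ by at most $e^{-\kappa_0n}$, the answers have total variation distance at most $\Lambda e^{-\kappa_0n}$. The two runs therefore coincide except with probability $o(1)+\Lambda^2e^{-\kappa_0n}=o(1)$. By Lemma 5, the real output has error at least $N_i(\tau_{\mathbf j^k})-o_P(1)$ in every block.

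**Step 3: simulation for part (ii).** Take $\bar t$ near $t^*$ with $T(\bar t)<\bar t$, and let $j_i=\max\{l:r_l\le\beta_i(\bar t)\}$. For large $Q$,
$$\tau_{\mathbf j}\le T(\bar t)+Q^{-1}\mathbf 1\le\bar t,\qquad\text{so}\qquad\beta_i(\tau_{\mathbf j})\le\beta_i(\bar t)<r_{j_i+1}.$$
Answer every query to block $i$ with $\mathsf D_i^{j_i}$. All queries of this run are $\mathcal F_{\mathbf j}$-measurable, however adaptive they are. The argument of Step 2 gives error at least $N_i(\tau_{\mathbf j})-o_P(1)\ge N_i(\bar t)-o_P(1)$.

**Step 4: deterministic priors with the exact curves.** In either part, there are $\varepsilon_Q\to0$ such that, for each fixed $Q$, the probability of beating the claimed bound by $\varepsilon_Q$ in some block tends to zero.

Enumerate $\mathcal S=\{0\}\cup\sqrt2\,\mathbb Q_{>0}$. By Lemma 7, for each $s\in\mathcal S$ with $s<Q$, the denoising error of the tree converges to a number $M_i^{(Q)}(s)$. These numbers tend to $M_i(s)$ as $Q\to\infty$.

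Consider the event of beating the bound by $\varepsilon_Q$, together with the events that the denoising error is more than $1/Q$ from $M_i^{(Q)}(s)$, for each block and each $s<Q$ among the first $Q$ points of $\mathcal S$. Let $Q=Q_n\to\infty$ so slowly that the sum of their probabilities tends to zero. For each $n$, fix trees for which the sum of the conditional probabilities is at most its mean. This can be done with Haar rotations or with $U_i=I$.

The resulting priors satisfy the lower bound, and satisfy Assumption 1 for $s\in\mathcal S$. For $s'<s$, fields coupled through one Brownian motion obey
$$\mathbb E|\mathsf D(h_s)-\mathsf D(h_{s'})|^2=\mathrm{mmse}(x\mid h_{s'})-\mathrm{mmse}(x\mid h_s).$$
Since $\mathcal S$ is dense, the MMSE is monotone, and $M_i$ is continuous, the convergence extends to every $s$. ∎

## C Useful Technical Lemmas

**Lemma 1.** *Under Assumptions 1 and 2 respectively, $\alpha_i$ and $\beta_i$ are nonnegative and nondecreasing in each argument.*

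*Proof.* Let $m(s)=\mathrm{mmse}(x\mid W,h_s)$ with $|x|=1$. By (D2) and Jensen's inequality, $m'\le-m^2$. So $1/m(s)-s$ is nondecreasing, and it is at least $1$ at $s=0$. Stronger fields on other blocks only decrease $m$. Now let $n\to\infty$. ∎

**Lemma 2.** *Let $|x|=1$, $\hat x=\mathbb E[x\mid\mathcal G]$ and $|x-\hat x|^2\to m$. Then $\langle x-\hat x,x\rangle\to m$. If $w$ is $\mathcal G$-measurable, $\mathbb E|w|^2$ is bounded, and $\langle w,x\rangle$ tends to a constant, then $\langle w,x-\hat x\rangle\to0$.*

*Proof.* Conditional expectation preserves $L^1$ convergence to a constant. Thus $1-|\hat x|^2=\mathbb E[|x-\hat x|^2\mid\mathcal G]\to m$, and expanding $|x-\hat x|^2$ gives the first claim. For the second, $\langle w,x\rangle$ is bounded in $L^2$ and has conditional mean $\langle w,\hat x\rangle$. ∎

The next lemma is a Gaussian form of the pinning argument; compare [25].

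**Lemma 3.** *Let $x\in\mathbb R^d$ be square integrable, and let $h_\eta$ be a field of strength $\eta>0$ whose noise is independent of $(x,W,J)$. Then*
$$\mathrm{mmse}(x\mid W,J)\ge\mathrm{mmse}(x\mid W,h_\eta)-\frac{2I(x;J\mid W)}{\eta d}.$$

*Proof.* The chain rule gives $I(x;J\mid W)\ge I(x;h_\eta\mid W)-I(x;h_\eta\mid W,J)$. By (D1) and monotonicity of the MMSE, the right side is at least $\frac{\eta d}2[\mathrm{mmse}(x\mid W,h_\eta)-\mathrm{mmse}(x\mid W,J)]$. ∎

**Lemma 4 (dithering).** *Let $x_j$ be blocks with $|x_j|=1$, let $W$ be side information, and let $h_j$ be fields of strengths $c_j>0$. Suppose the MMSE of each block given $W$ and the fields converges, for strengths near $c$, to a continuous function. For every $\varepsilon>0$ there are $\zeta,\delta>0$, depending only on $\varepsilon$, $c$, these functions and the dimension ratios, with the following property.*

*Let $\tilde h$ have any joint law with $(x,W,h)$ such that $\limsup_n\sum_j\mathbb E|\tilde h_j-h_j|^2\le\delta$. Then the posterior-mean map at the dithered $\tilde h$ is within $\varepsilon$ of the posterior mean at $h$, in limiting mean square.*

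*Proof.* Put $X=(\sqrt{c_j}x_j)_j$, $z=(h_j/\sqrt{c_j})_j$ and $\tilde z=(\tilde h_j/\sqrt{c_j})_j$. Then $z$ is $X$ plus standard Gaussian noise, $\|X\|$ is a constant of order $\sqrt n$, and $R:=\mathbb E\|\tilde z-z\|^2=O(\delta n)$. Let
$$z_\nu=z+\sqrt\nu g,\quad \tilde z_\nu=\tilde z+\sqrt\nu g,\quad \hat X_\nu(\cdot)=\mathbb E[X\mid W,z_\nu=\cdot\,],\quad e(\nu)=\mathbb E\|X-\hat X_\nu(z_\nu)\|^2 .$$
The dithered estimate is $\hat X_\nu(\tilde z_\nu)$ with $\nu$ uniform on $[\zeta,2\zeta]$. Call a quantity *negligible* if, divided by $n$, it tends to zero as $n\to\infty$, then $\delta\to0$, then $\zeta\to0$.

For $V=W$ or $V=(X,W)$, let $\phi^V_\nu$ and $\tilde\phi_\nu^V$ be the conditional densities of $z_\nu$ and $\tilde z_\nu$ given $V$. By convexity, $\mathbb E\,\mathrm{KL}(\tilde\phi^V_\nu\|\phi^V_\nu)\le R/(2\nu)$. Hence (D3) gives
$$\frac1\zeta\int_\zeta^{2\zeta}\mathbb E\big\|\nabla\log(\tilde\phi^V_\nu/\phi^V_\nu)(\tilde z_\nu)\big\|^2d\nu\le\frac R{\zeta^2}.\tag{10}$$

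Let $\ell_\nu=\log(\phi_\nu^{X,W}/\phi_\nu^W)$, and define $\tilde\ell_\nu$ likewise. Tweedie's formula gives $\nabla\ell_\nu=(X-\hat X_\nu)/(1+\nu)$, so $\ell_\nu$ is $2\|X\|$-Lipschitz. The conditional mutual informations are $I_\nu=\mathbb E\ell_\nu(z_\nu)$ and $\tilde I_\nu=\mathbb E\tilde\ell_\nu(\tilde z_\nu)$. The quantity $\tilde I_\nu-\mathbb E\ell_\nu(\tilde z_\nu)$ is the difference of the two divergences above. Therefore
$$|\tilde I_\nu-I_\nu|\le2\|X\|\sqrt R+R/(2\zeta).$$
Applying (D3) to both mutual informations,
$$\frac1\zeta\int_\zeta^{2\zeta}\mathbb E\|\nabla\tilde\ell_\nu(\tilde z_\nu)\|^2d\nu=\frac2\zeta(\tilde I_\zeta-\tilde I_{2\zeta})\le e(2\zeta)+\frac{8\|X\|\sqrt R}\zeta+\frac{2R}{\zeta^2}.$$
By (10) and the triangle inequality, replacing $\nabla\tilde\ell_\nu$ by $\nabla\ell_\nu$ changes the square root of the left side by at most $2\sqrt R/\zeta$. By continuity, $e(2\zeta)-e(0)$ is negligible. So the risk of the dithered estimate exceeds $e(0)$ by at most a negligible amount.

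Now let $J=(\nu,\tilde z_\nu)$. Comparing the conditional law of $\tilde z_\nu-z$ with $\mathcal N(0,\nu I)$ gives $I(X;J\mid W,z)\le R/(2\zeta)$. Apply Lemma 3 to each block with $\eta=\zeta$. It shows that the risk of $\mathbb E[X\mid W,z,J]$ is below $e(0)$ by at most a negligible amount.

Both $\hat X_0(z)$ and the dithered estimate are functions of $(W,z,J)$. By Pythagoras, each is at negligible squared distance from $\mathbb E[X\mid W,z,J]$, and hence from the other. ∎

The remaining lemmas use the trees of Section B with $Q$ fixed. Fix $\mathbf j$ and a block $i$ of dimension $d$. Write $\mathcal F=\mathcal F_{\mathbf j}$, $u=u_i$, $u^\circ=\mathbb E[u\mid\mathcal F]$ and $j=j_i$.

**Lemma 5.** *For any family of $e^{o(n)}$ $\mathcal F$-measurable vectors $w$ with $|w|\le1$, we have $\max_w|\langle w,u-u^\circ\rangle|\to0$. Every $\mathcal F$-measurable estimate of $u$ has squared error at least $N_i(\tau_{\mathbf j})-o_P(1)$.*

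*Proof.* Let $J$ record the maximizing vector and its sign, so that $I(u;J\mid\mathcal F)=o(n)$. The expected maximum is at most
$$\big(\mathbb E|\mathbb E[u\mid\mathcal F,J]-u^\circ|^2\big)^{1/2}=\big(\mathrm{mmse}(u\mid\mathcal F)-\mathrm{mmse}(u\mid\mathcal F,J)\big)^{1/2}.$$
This tends to zero by Lemma 3 and continuity of $N_i$.

For the second claim, project the estimate $w$ onto the unit ball, which cannot increase its error. Then use $|u-w|^2\ge|u-u^\circ|^2+2\langle u-u^\circ,u^\circ-w\rangle$. ∎

**Lemma 6 (pruning).** *Suppose $\max(j,1)<l\le K$ and $s:=\beta_i(\tau_{\mathbf j})<r_l$. There is $\kappa_0>0$ such that, for any $\Lambda$ $\mathcal F$-measurable queries with $\|h\|\le\Lambda$, with probability tending to one all of them satisfy $\|\mathsf D(h)-\mathsf D^{l-1}(h)\|\le e^{-\kappa_0n}$.*

*Proof.* Put $A=X_{l-1}$, $t=\tau_j$, $t'=\tau_{l-1}$ and $\gamma=\gamma_{l-1}$. A superscript $\perp$ denotes the component orthogonal to $A$. For $m\ge l$, let $\rho_m(h)$ be the cosine between $h^\perp$ and $X_m^\perp$, taken to be zero if $h^\perp=0$.

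*Step 1: no query is well aligned with the hidden path.* Let $H=(1+t)X_j$ and $H'=(1+t')A$. The increment $\Delta B=B(t')-B(t)$ is independent of $(\mathcal F,u)$. Define
$$\bar u=\frac{(1+s+t)u^\circ+H'-H}{1+s+t'},\qquad\text{so that}\qquad u-\bar u=\frac{(1+s+t)(u-u^\circ)-\Delta B}{1+s+t'} .$$
By Lemma 5 and a Gaussian union bound, $u-\bar u$ is asymptotically orthogonal to any $e^{o(n)}$ $\mathcal F$-measurable unit vectors, uniformly. It is also asymptotically orthogonal to $H'-H=(t'-t)u+\Delta B$, because $\langle u,u-u^\circ\rangle\to1/(1+s+t)$ by Lemma 2. Hence it is asymptotically orthogonal to $A$ and to $\bar u$. Since $|u-A|^2\to\gamma$ and $|u-\bar u|^2\to1/(1+s+t')$,
$$|\bar u-A|^2\to\frac{s\gamma^2}{1+s\gamma}.$$

Let $w=h^\perp/|h^\perp|$. If $l-1=j$, then $w$ is $\mathcal F$-measurable. Otherwise, $\Delta B$ is asymptotically orthogonal to all queries but not to $A$, so $w$ is a combination of $h/|h|$ and $A$ with uniformly bounded coefficients. In both cases, uniformly over the queries,
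$$|\langle w,u\rangle|=|\langle w,u-A\rangle|\le|\bar u-A|+o_P(1).$$
Increments of $B$ after time $t'$ are independent of all these $w$. Hence $\langle w,X_m\rangle=(1-\gamma_m/\gamma)\langle w,u\rangle+o_P(1)$ uniformly. With $|X_m^\perp|^2\to\gamma-\gamma_m$, this gives
$$\min_h\big(1-\rho_m(h)^2\big)\ge\frac{1+s\gamma_m}{1+s\gamma}-o_P(1).$$

Fix $\bar s\in(s,r_l)$ and define $\bar\rho_m\in(0,1)$ by $1-\bar\rho_m^2=\exp(-2\sum_{a=l}^mC_a(\bar s))$. Let $\Omega_h$ be the event that $|\rho_m(h)|\le\bar\rho_m$ for all $m\ge l$. With probability tending to one, $\Omega_h$ holds for every query.

*Step 2: the hidden subtree is light compared with a fresh forest.* For a set $S$ of leaves, write $W_S(h)=\sum_{x\in S}e^{h^{\mathsf T}x}$. Let $S_m$ consist of the leaves whose last common ancestor with the signal has depth $m$. The deleted subtree has weight $W_*=\sum_{m=l}^KW_{S_m}$.

Put $\kappa=(C_l(r_l)-C_l(\bar s))/4$. Grow an auxiliary forest $E$ below $A$, with $L'=\lfloor(L_l-1)e^{-\kappa d}\rfloor$ roots at depth $l$, independently of everything else given $A$.

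Fix $m$. Complete $S_m$ to a full subtree $S_m^+$ by independently regrowing the child of $X_m$ that leads to the signal. For $m=K$, set $S_K^+=S_K$. Then
$$F_m=E\cup S_l\cup\dots\cup S_{m-1}\cup S_m^+$$
is distributed as an ordinary forest below $A$. It has $L''=(L'+1)L_{l+1}\cdots L_m$ nodes at depth $m$, and $S_m^+$ is the subtree of one of them. By the Markov property, $F_m$ is independent of $\mathcal F$ given $(A,X_m)$. For deterministic $h$, define
$$f(h)=\mathbb E\big[W_{S_m^+}(h)/W_{F_m}(h)\ \big|\ A,X_m\big].$$

By rotation invariance, $f$ depends on $h$ only through $\chi=h^{\mathsf T}A/\|A\|$, $\omega=\|h^\perp\|$ and $\rho=\rho_m(h)$. If $h^\perp$ is given an independent uniform direction, then $\rho$ has density
$$\pi(\rho)\propto(1-\rho^2)^{(d-4)/2},\qquad \pi(\rho)\ge\tfrac12(1-\rho^2)^{d/2}.$$
For such $h$, all nodes at depth $m$ have the same expected share of the weight. So for every $\chi$ and $\omega$,
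$$\mathbb E\int f(\chi,\omega,\rho)\,\pi(\rho)\,d\rho=1/L''.$$

The function $\log f$ is $2\sqrt d$-Lipschitz in $h$. On the box $|\chi|\le\Lambda$, $0\le\omega\le\Lambda$, $|\rho|\le\bar\rho_m$, changing each coordinate by at most $\Lambda^{-2}$ moves a representative $h$ by $O(1/\Lambda)$. For large $n$ this changes $f$ by a factor of at most $2$. Bounding the supremum by the integral over a cube of side $\Lambda^{-2}$ gives
$$\mathbb E\sup_{\rm box}f\le\frac{8\Lambda^8(1-\bar\rho_m^2)^{-d/2}}{L''}\le\exp\Big(o(n)+\kappa d-d\sum_{a=l}^m\big[C_a(r_a)-C_a(\bar s)\big]\Big)\le e^{-2\kappa d}.$$
Since $W_{S_m}/(W_*+W_E)\le W_{S_m^+}/W_{F_m}$, summing over $m$ shows that each query satisfies
$$\mathbb E\Big[\mathbf 1_{\Omega_h}\frac{W_*(h)}{W_*(h)+W_E(h)}\Big]\le Ke^{-2\kappa d}.\tag{11}$$

*Step 3: the actual siblings are heavy for every $h$.* This uniformity is needed because queries may depend on the siblings. Let $\mathrm{med}(h)$ be the lower median of $W_E(h)$ given $A$. Since $E$ is conditionally independent of everything else, (11) holds with $\mathrm{med}(h)$ in place of $W_E(h)$, at the cost of a factor $2$. Markov's inequality, a union bound and Step 1 show that, with probability tending to one, $W_*(h)\le e^{-\kappa d}\,\mathrm{med}(h)$ for all queries.

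Given $A$, the subtrees of the $L_l-1$ siblings of $X_l$ contain $\lfloor e^{\kappa d}\rfloor$ independent copies of $E$. For fixed $h$, their total weight is below $\mathrm{med}(h)$ with probability at most $2^{-\lfloor e^{\kappa d}\rfloor}$. The ball $\|h\|\le\Lambda$ has a $d^{-1/2}$-net of size $e^{o(d^2)}$, and both the log-weights and $\log\mathrm{med}$ are $\sqrt d$-Lipschitz. So, with probability tending to one, the siblings have weight at least $e^{-2}\mathrm{med}(h)$ on the whole ball.

The deleted subtree therefore carries at most a fraction $e^{2-\kappa d}$ of the weight at every query. Removing it changes (1) by at most $2\sqrt d\,e^{2-\kappa d}$. ∎

**Lemma 7.** *Let $h$ be a field of strength $s$ for the signal of a tree. Suppose $r_j<s<r_{j+1}$ for some $1\le j<K$, or $s=0$ and $j=1$. Then $|u-\mathsf D(h)|^2\to1/(1+s+\tau_j)$.*

*Proof.* We first decode the path from the unmarked tree and $h$. The node $X_1$ is known, since $L_1=1$. Given $X_{l-1}$, with $2\le l\le j$, choose the child with the largest cosine with $h$ after projecting both orthogonally to $X_{l-1}$.

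For the true child, this cosine tends to $\rho=(1-e^{-2C_l(s)})^{1/2}$. Every other child has a uniform direction independent of $h$, so its cosine exceeds a fixed $\rho'\in(0,\rho)$ with probability at most $(1-\rho'^2)^{d/2}e^{o(d)}$. Since $C_l(r_l)<C_l(s)$, a union bound with $\rho'$ near $\rho$ shows that $X_j$ is recovered with probability tending to one. The estimate $((1+\tau_j)X_j+h)/(1+s+\tau_j)$, projected onto the unit ball, then has error tending to $1/(1+s+\tau_j)$.

Conversely, consider the one-block model $y=h$. By Proposition 1 it has $N(t)=1/(1+s+t)$, so $\beta\equiv s$. Lemma 6 with $l=j+1$ shows that $\mathsf D(h)$ is within $o_P(1)$ of an $\mathcal F_j$-measurable vector. Its mean squared error is thus at least $1/(1+s+\tau_j)-o(1)$. As $\mathsf D(h)$ is the posterior mean given the unmarked tree and $h$, Pythagoras shows that it is asymptotically equal to the decoder's estimate. ∎

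## D Background Material

Let $h_s$ be a field of strength $s$ for $x\in\mathbb R^d$, with noise independent of $(x,W)$.

**(D1)** [26] For square-integrable $x$, $\ I(x;h_s\mid W)=\frac d2\int_0^s\mathrm{mmse}(x\mid W,h_r)\,dr$.

**(D2)** [27] For bounded $x$, $\ \partial_s\,\mathrm{mmse}(x\mid W,h_s)=-d^{-1}\,\mathbb E\,\mathrm{tr}\big[\mathrm{Cov}(x\mid W,h_s)^2\big]$.

**(D3)** [28] Let $\phi_\nu,\tilde\phi_\nu$ be two laws with finite second moments, convolved with $\mathcal N(0,\nu I)$. Then, for $\zeta>0$,
$$\mathrm{KL}(\tilde\phi_\zeta\|\phi_\zeta)-\mathrm{KL}(\tilde\phi_{2\zeta}\|\phi_{2\zeta})=\frac12\int_\zeta^{2\zeta}\mathbb E_{\tilde\phi_\nu}\|\nabla\log(\tilde\phi_\nu/\phi_\nu)\|^2d\nu .$$

**(D4)** [11] Given finitely many adaptively chosen products with a Haar matrix and its transpose, the matrix is a uniformly random isometry between the orthogonal complements of the revealed subspaces.

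## E Additional Technical Details

**Proof of Proposition 1.** Fix $t$ and rescale the data and the fields so that together they read $w=\Psi(u)+e$, with standard Gaussian noise. Here $\Psi$ applies one polynomial map to each group.

Let $N_i(t)$ be the single-group Gaussian MMSE. It is positive because the posterior has a density. It is continuous in the coefficients of the polynomial, by Bayes' formula and generalized dominated convergence.

Write $u_i=\tilde u_i/|\tilde u_i|$ with $\tilde u_i$ standard Gaussian. The factor $1/|\tilde u_i|$ is $1+O(n^{-1/2})$ in every $L^p$. Hence $\mathbb E\|u-\tilde u\|^2$ and $\mathbb E\|\Psi(u)-\Psi(\tilde u)\|^2$ are $O(1)$.

Approximate the single-group posterior mean in $L^2$ by a bounded Lipschitz function, and apply it to each group. By the law of large numbers, the resulting $\widehat{\mathsf G}_i$ has error converging to a constant in $[N_i,N_i+\varepsilon]$.

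For a matching lower bound, write $e=\sqrt{1-\eta}\,e'+\sqrt\eta\,e''$ and put $w'=\Psi(\tilde u)+\sqrt{1-\eta}\,e'$. Then $w-w'=\Psi(u)-\Psi(\tilde u)+\sqrt\eta\,e''$, so $I(\tilde u;w\mid w')=O(1/\eta)$. Lemma 3 gives
$$\mathrm{mmse}(\tilde u_i\mid w)\ge\mathrm{mmse}(\tilde u_i\mid w',h_\eta)-o(1).$$
The MMSE on the right is a single-group MMSE, and it tends to $N_i(t)$ as $\eta\to0$. Thus $\liminf_n\mathrm{mmse}(u_i\mid w)\ge N_i(t)$.

By Pythagoras, $\limsup_n\mathbb E|\widehat{\mathsf G}_i-\mathsf G_i|^2\le\varepsilon$. This is Assumption 3(a), and letting $\varepsilon\to0$ gives Assumption 2. Finally, the van Trees inequality gives
$$1/N_i(t)\le1+t_i+\mathbb E\|\nabla_i\Phi\|_F^2/(d_i\sigma^2).$$
So $\beta$ and $T$ are bounded, and the increasing iterates of $T$ from $0$ converge to its least fixed point. ∎

**Generic stability.** Add fields of strength $\eta$ and substitute $w=t+\eta\mathbf 1$. The map $T$ becomes
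$$S_\eta(w)=\big(\alpha_i(\beta_i(w)+\eta)+\eta\big)_i,$$
which is monotone in $w$ and strictly increasing in $\eta$. Its least fixed point $w(\eta)$ is therefore nondecreasing, and $S_\eta(w(\eta'))<w(\eta')$ for $\eta'>\eta$. Stability holds wherever $w(\cdot)$ is right-continuous, which excludes only countably many $\eta$. ∎

**Proof of Corollary 1.** (a) Let $t_1'$ be the least fixed point of $T_1(\cdot,t_2^*)$, so that $t_1'\le t_1^*$. Monotonicity gives $T(t_1',t_2^*)\le(t_1',t_2^*)$. The iterates (4) therefore stay below this point, and $t_1'=t_1^*$. By (6), fixing $t_2=t_2^*$ is the same as taking $t_2=0$ with calibration $c+t_2^*$.

(b) Revealing $\Theta$ can only help, so $N_1(\cdot,t_2^*)\ge N^{\rm or}_{\sigma^2}$. For the other direction, let $\hat\Theta$ be the conditional mean of $\Theta$ given the last observation in (6). Its error has variance $m=1/(1+c+t_2^*)$. Treat $(\Theta-\hat\Theta)V$ as noise uncorrelated with $V$, and estimate $V$ linearly given $\hat\Theta$. The error is
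$$\mathbb E\Big(1+t_1+\frac{|\hat\Theta|^2}{\sigma^2+m}\Big)^{-1}=N^{\rm or}_{\sigma'^2}(t_1),\qquad \sigma'^2=\frac{\sigma^2+m}{1-m}=\sigma^2+\frac{1+\sigma^2}{c+t_2^*}.$$
A pointwise smaller data curve gives a larger least fixed point and a smaller limiting error. Combining this with (a) proves both bounds.

(c) At $c=0$ and $t=0$, the symmetry $(V,\Theta)\mapsto(-V,-\Theta)$ gives $N_i=1$ and $\beta_i=0$. By continuity, $\beta_i(t)<r$ for all small $c$ and $t$. Then $T$ vanishes near $0$, so $t^*=0$ is stable and Theorem 2(ii) applies.

If $c\ge2r$, then $\beta_2(0)\ge c$, so updating the operator gives $t_2\ge\Gamma$. For large $\Gamma$, the linear estimate in (b) gives $\beta_1(0,t_2)\ge2r$. Updating the image then gives $t_1\ge\Gamma$. Finally, $N_i(t)\le1/(1+t_i)$ because $\beta_i\ge0$. ∎
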